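# THE RELUCTANT BEQUEST: OPTIMAL SAVING WHEN DEATH IS SEEN APPROACHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saver with no bequest motive revises his plan at intervals of length $h$. Does the capital which he leaves at death tend to zero with $h$? We assume constant returns, no outside income, a bounded lifetime, interest and discount factors bounded away from zero and infinity, and relative risk aversion between two positive constants. For arbitrary information, and a lifetime which has a density below the maximum age, we define a random index $\Gamma$ of the time of death. The bequest vanishes where $\Gamma$ exceeds the upper bound on risk aversion, and persists where $\Gamma$ is less than the lower bound. If death is the first passage to zero of a Brownian motion with non-positive drift, the bequest vanishes if and only if marginal utility is not square-integrable at infinity. For constant risk aversion $\gamma$ this means $\gamma\le 1/2$. If death is the exit of Brownian motion from a bounded non-tangentially accessible domain in $\mathbb R^d$, the index of a death before the maximum age is $(\alpha-d+2)/2$, where $\alpha$ is the upper local dimension of harmonic measure at the exit point.

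## I. INTRODUCTION

This paper studies when an optimal saver, who watches his own health, succeeds in spending his capital before he dies.

The question comes from the last section of Foldes (1978a), which contrasts two random horizons in discrete time. If death is announced one period ahead, nothing is left. If survival for another period is always possible, something is always left, and Foldes calls this a 'reluctant bequest'.

Now let health follow a Brownian motion, and let death occur when it reaches zero. For every length of period $h$ this is a horizon of the second kind, apart from any maximum age. In continuous time it is a predictable stopping time, and so appears to be of the first kind: the saver sees death coming, and may consume as fast as he likes. Which description is correct when $h$ is small?

The answer depends on preferences. We use Foldes's model with constant returns, no outside income and a bounded lifetime. Marginal utility, in units net of compound interest, may be random. It must lie within a constant factor of a fixed function $v$ whose elasticity, in absolute value, is between $\gamma_1>0$ and $\gamma_2<\infty$. There are three main results.

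(a) To each time of death we attach an index $\Gamma(\omega)\in[0,\infty]$, defined from conditional moments of the remaining lifetime. As $h\to0$ the bequest tends to zero on $\{\Gamma>\gamma_2\}$. If the lifetime has a density below the maximum age, the bequest stays away from zero, in probability, on $\{\Gamma<\gamma_1\}$. No Markov property is assumed. Complete surprise corresponds to $\Gamma=0$ and advance notice of the date to $\Gamma=\infty$, and every intermediate value occurs.

(b) For Brownian health with non-positive drift there is an exact test, which covers the borderline cases. The bequest vanishes if and only if $\int_1^\infty v(z)^2dz=\infty$. Thus square-root utility leaves nothing in the limit, while logarithmic utility leaves a positive amount.

(c) If health is a $d$-dimensional Brownian motion and death is its exit from a bounded non-tangentially accessible domain, then $\Gamma$ is determined by the local dimension of harmonic measure. For deaths before the maximum age it equals $1/2$ in Lipschitz domains and plane quasidiscs. It can exceed $1/2$ in three dimensions, and it is always less than 1.

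An informal argument explains (b). At health $x$ the chance of recovery is of order $x$, so the shadow price of capital is at least of that order. The rate of consumption is therefore at most of order $v^{-1}(x)$. The expected time spent at levels in $dx$ is of order $x\,dx$, and $\int_0 x\,v^{-1}(x)dx$ converges exactly when $\int^\infty v^2$ does. When it converges, the final burst of spending is too small to use up the capital.

Previous work may be summarised briefly. Unintended bequests are familiar from Yaari (1965) and Abel (1985), where death comes as a surprise. It remains a surprise in Huang, Milevsky and Salisbury (2012), although its intensity is random and observed. Foldes (1978b) gives martingale conditions in continuous time, and Mostovyi (2015) gives existence and duality for a general random clock. Horizons which are hitting times appear in Aurand and Huang (2020), where terminal wealth yields utility, and in Zhu, Zhou and Wang (2024), who compute consumption rules in a model of diffusing vitality. We know of no earlier criterion for the exhaustion of capital at a general time of death, nor of an earlier statement of (b) or (c).

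Some of the ingredients are old. The Lemma in Section II adapts Foldes's martingale conditions. Section IV uses the domination argument of Lenglart (1977). With constant risk aversion $\gamma$ and driftless Brownian health, the formal stationary Bellman equation is $\psi''/2+\gamma\psi^{1-1/\gamma}=0$, and the boundary behaviour of such equations is known to change at the exponent corresponding to $\gamma=1/2$ (Lazer and McKenna, 1991). Our proofs do not use that equation. The properties of harmonic measure in Section VI are quoted from the literature.

Section II states the model. Section III bounds the ratio of capital to consumption (Theorem 1). Sections IV, V and VI prove (a), (b) and (c) respectively (Theorems 2, 3 and 4). Standard facts about martingales and Brownian motion may be found in Revuz and Yor (1999).

## II. THE MODEL

Information is a complete, right-continuous filtration $(\mathcal A_t;\,t\ge0)$ on a probability space $(\Omega,\mathcal A,P)$. We write $E^t$ and $P^t$ for conditioning on $\mathcal A_t$. The time of death is a stopping time $\Delta$ with $0<\Delta\le H$, where the maximum age $H$ is a constant.

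Decisions are taken at the *dates* $0,h,2h,\dots,H$, where $h=H/n$. The limit $h\to0$ means $n\to\infty$, and sums over time are sums over dates. Goods are measured in Foldes's reduced units, that is, net of compound interest. A *plan* consists of non-negative adapted processes satisfying

$$k_t+hc_t=w_t,\qquad w_{t+h}=k_t,\qquad w_0=W>0,\tag{1}$$

with $c_t=0$ for $t\ge\Delta$. Here $c_t$ is the rate of consumption, and $w_t$ and $k_t$ are capital before and after consumption. Welfare is

$$E\sum_{t<\Delta}h\,U(c_t;\omega,t),\qquad U(c;\omega,t)=\int_1^c u(z;\omega,t)\,dz .\tag{2}$$

Marginal utility $u_t(z)=u(z;\omega,t)$ is adapted, and is continuous and strictly decreasing in $z>0$. The following is assumed throughout.

**ASSUMPTION (i).** There are constants $K\ge1$ and $0<\gamma_1\le\gamma_2<\infty$, and a positive function $v$ with $v(1)=1$, such that for $z>0$ and $\lambda\ge1$

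$$v(z)/K\le u_t(z)\le Kv(z),\qquad \lambda^{-\gamma_2}\le v(\lambda z)/v(z)\le\lambda^{-\gamma_1}.\tag{3}$$

For example, let utility in natural units be $q_tV(\cdot)$ and let $r_t$ be compound interest, so that $u_t(z)=q_tr_tV'(r_tz)$. Then (3) holds if the relative risk aversion of $V$ lies in $[\gamma_1,\gamma_2]$ and the adapted processes $q$ and $r$ are bounded away from zero and infinity.

The inverse $I=v^{-1}$ is continuous and decreasing on $(0,\infty)$, and

$$\lambda^{-1/\gamma_1}\le I(\lambda y)/I(y)\le\lambda^{-1/\gamma_2},\qquad\lambda\ge1.\tag{4}$$

The letters $C$ and $a$ denote positive constants, independent of $h$, $t$ and $\omega$, which may change from line to line.

**Lemma.** *For each $h$ there is a unique optimal plan, and it has $c_t>0$ for $t<\Delta$. Its shadow price, defined by $y_t=u_t(c_t)$ for $t<\Delta$ and $y_t=0$ otherwise, is a supermartingale. For every stopping time $\sigma\ge t$ with values among the dates,*

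$$y_tw_t=E^t\Big\{\sum_{t\le s<\sigma}h\,y_sc_s+y_\sigma w_\sigma\Big\}.\tag{5}$$

*Proof.* We construct backwards adapted functions $m_t(w)$, $w>0$, starting from $m_H=0$. They will vanish for $t\ge\Delta$. For $t<\Delta$ they will be continuous and non-increasing, with $m_t(0+)=\infty$, and bounded by a finite non-random function of $w$.

Given $m_{t+h}$, take a continuous version of $\mu_t(w)=E^tm_{t+h}(w)$, and let $t<\Delta$. Where $P^t\{t+h<\Delta\}=0$, put $c_t(w)=w/h$. Elsewhere $\mu_t(0+)=\infty$, and we let $c_t(w)$ be the unique root in $(0,w/h)$ of $u_t(c)=\mu_t(w-hc)$. In both cases $c_t(w)$ is continuous and non-decreasing. The function $m_t(w)=u_t(c_t(w))$ has the required properties, because

$$u_t(w/h)\le m_t(w)\le\max\{u_t(w/2h),\ \mu_t(w/2)\}.$$

Apply these rules starting from $W$. Then $y_0$ is bounded, and $y_t\ge E^ty_{t+h}$ with equality where $k_t>0$. Hence

$$y_tw_t=hy_tc_t+E^t(y_{t+h}w_{t+h}),$$

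which gives (5). For any other plan $c'$, the same relation with the same prices holds with '$\ge$'. Therefore $E\sum hy_tc'_t\le WEy_0=E\sum hy_tc_t$.

The welfare of $c$ is finite, since $-y_t\le U(c_t)\le KW/h$ for $t<\Delta$. Optimality and uniqueness now follow from $U(c'_t)-U(c_t)\le y_t(c'_t-c_t)$, which is strict unless $c'_t=c_t$. ∎

From now on the plan is the optimal one. The *reluctant bequest* is

$$B_h=w_H=W\prod_{t<\Delta}(1-hc_t/w_t).\tag{6}$$

We say that it *vanishes* on an event $A$ if $B_h\to0$ a.s. on $A$. We say that it *persists* on $A$ if

$$\lim_{b\downarrow0}\ \limsup_{h\to0}P(A\cap\{B_h<b\})=0 .$$

Both properties pass to countable unions of events. On $\{\Delta=H\}$ we have $B_h=0$ for every $h$.

## III. CAPITAL AND THE REMAINING LIFETIME

The ratio $w_t/c_t$ is the time for which capital would last at the current rate of consumption. We shall compare it with

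$$\rho_p(t)=\big(E^t[((\Delta-t)^+)^p]\big)^{1/p},\qquad p>0 .$$

The process $\rho_p^p$ is a supermartingale in continuous time, and we take its right-continuous version with left limits.

Fix a date $t$, work on $\{t<\Delta\}$, and write $g=w_t/c_t$. If $c_s\le z$ at a date $s<\Delta$, then $y_s\ge v(z)/K$. The maximal inequality for non-negative supermartingales therefore gives, for $\mathcal A_t$-measurable $z>0$,

$$P^t\{c_s\le z\text{ at some date }s\in[t,\Delta)\}\le Ky_t/v(z).\tag{7}$$

If $\Delta-t>\lambda g$ with $\lambda\ge1$, feasibility forces $c_s\le c_t/\lambda$ at some such date. By (7) and (3),

$$P^t\{\Delta-t>\lambda g\}\le K^2\lambda^{-\gamma_1}.$$

Integration yields $\rho_p(t)\le Cg$ for every $p<\gamma_1$.

For a bound in the other direction, apply (5) with $\sigma$ the first date after $t$ at which $y_\sigma\le y_t/2$. The last term in (5) is then at most $y_tw_t/2$. For $i=0,1,\dots$ let $Z_i$ be the fraction of $w_t$ consumed at dates $s\ge t$ for which $2^{i-1}y_t<y_s\le2^iy_t$. We obtain

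$$\tfrac12\le\sum_{i\ge0}2^iE^tZ_i .\tag{8}$$

Here $Z_i\le1$, and $P^t\{Z_i>0\}\le2^{1-i}$ by the maximal inequality. At the dates counted in $Z_i$ we have $v(c_s)\ge2^{i-1}K^{-2}v(c_t)$, so that $c_s\le C2^{-i/\gamma_2}c_t$ by (4). Hence

$$Z_i\le C2^{-i/\gamma_2}L/g,\qquad L=\Delta-t+h .$$

Let $q>\gamma_2$. Choose $\varepsilon>0$ with $q(1/\gamma_2-\varepsilon)>1$, and numbers $\eta_i$ proportional to $2^{-i\varepsilon}$ with sum $1/8$. Markov's inequality gives

$$E^tZ_i\le2^{1-i}\eta_i+P^t\{Z_i>\eta_i\}\le2^{1-i}\eta_i+C\,2^{-iq(1/\gamma_2-\varepsilon)}E^t(L/g)^q .$$

Substitution in (8) yields $1/4\le CE^t(L/g)^q$. We have proved

**Theorem 1.** *Let $0<p<\gamma_1$ and $q>\gamma_2$. There is a constant $C$, depending only on $p,q,\gamma_1,\gamma_2$ and $K$, such that a.s. at every date $t<\Delta$*

$$C^{-1}\rho_p(t)\le w_t/c_t\le C\,(\rho_q(t)+h).\tag{9}$$

## IV. THE INDEX OF A TIME OF DEATH

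Define

$$J_p=\int_0^\Delta\frac{dt}{\rho_p(t)},\qquad \Gamma=\inf\{p>0\text{ rational}:J_p<\infty\},\tag{10}$$

with $\inf\emptyset=\infty$. By Jensen's inequality $J_p$ is non-increasing in $p$. The index $\Gamma$ depends on the time of death and on information, but not on preferences or wealth.

To keep deaths from clustering just after decision dates, we shall use

**ASSUMPTION (ii).** The distribution of $\Delta$, restricted to $(0,H)$, has a density.

**Theorem 2.** *The bequest vanishes on $\{\Gamma>\gamma_2\}$. If Assumption (ii) holds, it persists on $\{\Gamma<\gamma_1\}$.*

*Proof of vanishing.* On $\{\Gamma>\gamma_2\}$ there is a rational $q>\gamma_2$ with $J_q=\infty$. By (6) and (9),

$$B_h\le W\exp\Big\{-a\int_0^\Delta\frac{ds}{\rho_q(h\lfloor s/h\rfloor)+h}\Big\}.$$

Each path of $\rho_q$ has at most countably many discontinuities. By Fatou's lemma the integral tends to infinity.

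*Proof of persistence.* It suffices to consider $A=\{J_p\le M\}$, for a rational $p<\gamma_1$ and an integer $M$. Write $\rho=\rho_p$ and read $1/0$ as $\infty$. At dates $t<\Delta$ put

$$\xi_t=\min\Big\{1,\frac h{\rho(t)}\Big\},\qquad \zeta_t=\min\Big\{1,\int_t^{t+h}\frac{ds}{\rho(s)}\Big\},$$

and let both be zero at other dates.

[1] We first bound $\sum\xi_t$. With $P^t$-probability at least $1/2$ we have $\rho(s)\le2^{1/p}\rho(t)$ for all $s\ge t$. Hence $E^t\zeta_t\ge a\xi_t$. Also $\sum\zeta_t\le J_p+1$, since only the last period extends beyond death.

Let $\sigma$ be the first date $s$ with $\sum_{t<s}\zeta_t>M+1$, or $H$ if there is none. This is a stopping time, it equals $H$ on $A$, and $\sum_{t<\sigma}\zeta_t\le M+2$. Therefore

$$E\Big\{1_A\sum\xi_t\Big\}\le E\sum_{t<\sigma}\xi_t\le(M+2)/a .\tag{11}$$

[2] Next we show that $\max\xi_t\to0$ in probability on $A$. Fix $\varepsilon,\theta\in(0,1)$ and $\lambda>1$. Suppose that $\xi_t\ge\varepsilon$ at some date, and let $\sigma$ now be the first such date. Outside an event of probability at most $1/\lambda$, we then have $\rho(s)\le\lambda^{1/p}h/\varepsilon$ for all $s\ge\sigma$. There are two possibilities.

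The first is that $\Delta>\sigma+\theta h$. Then $1/\rho$ has integral at least $\theta\varepsilon\lambda^{-1/p}$ over a subinterval of $[0,\Delta)$ of length $\theta h$. On each path in $A$ this is impossible for small $h$, because $1/\rho$ is integrable.

The second is that $\Delta$ lies in the union of the intervals $(t,t+\theta h]$ over dates $t<H$. By Assumption (ii) the probability of this tends to $\theta P\{\Delta<H\}$.

Thus $\limsup P(A\cap\{\max\xi_t\ge\varepsilon\})\le1/\lambda+\theta$, which can be made arbitrarily small.

[3] When $\max\xi_t$ is small enough, (9) gives $hc_t/w_t\le C\xi_t\le1/2$ at every date $t<\Delta$. Then (6) gives $B_h\ge W\exp(-2C\sum\xi_t)$. Persistence follows from [2] and (11). ∎

*Examples.* If the date of death is known some positive time in advance, then $\rho_p(t)=\Delta-t$ near $\Delta$, and $\Gamma=\infty$.

If $\Delta$ is totally inaccessible, then $\Gamma=0$. To see this, let $\sigma_j=\inf\{t:\rho_p(t)<1/j\}$, so that $\sigma_j\le\Delta$. The supermartingale $\rho_p^p$ vanishes from $\lim\sigma_j$ onwards, and is positive at rational times before $\Delta$. Hence $\sigma_j\uparrow\Delta$. Total inaccessibility forces $\sigma_j=\Delta$ for some $j$, and then $J_p\le jH$.

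For an intermediate case, let $Z$ be uniform on $(0,H)$ and known at time 0. Death occurs at $Z$ unless a reprieve arrives first, in which case it occurs at $H$. Given $Z$, the probability that the reprieve arrives during $(t,Z)$ is $\frac12(1-t/Z)^\theta$. Nothing else is observed. On paths with no reprieve, $\rho_p(t)^p$ is of the order of $(Z-t)^p+(Z-t)^\theta$, so that $\Gamma=\theta$. Thus every value in $(0,\infty)$ is taken by a time of death which is predictable in continuous time.

Theorem 2 makes no assertion on $\{\gamma_1\le\Gamma\le\gamma_2\}$. The next section closes this gap in the leading example.

## V. BROWNIAN HEALTH

Let $X_t=x-mt+\beta_t$, where $x>0$, $m\ge0$ and $\beta$ is a standard $(\mathcal A_t)$-Brownian motion. Let $\tau$ be the first zero of $X$, and let $\Delta=\tau\wedge H$.

We shall use the following zero-one law; see Mijatović and Urusov (2012). If $f\ge0$ is continuous on $(0,\infty)$, then, since $\tau$ is a.s. finite,

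$$\int_0^\tau f(X_s)ds\ \text{ is a.s. finite or a.s. infinite according as }\int_0^1zf(z)dz\text{ is finite or infinite.}\tag{12}$$

**Theorem 3.** *If $\int_1^\infty v(z)^2dz=\infty$, the bequest vanishes on $\Omega$. If the integral is finite, the bequest persists on $\{\tau<H\}$.*

*Proof of vanishing.* Write

$$\bar v=\min\{v,1\},\qquad\Psi(c)=\int_0^c\bar v,\qquad\Phi(z)=\int_0^z\bar v^2,\qquad Y(z)=(\Phi(z)/z)^{1/2}.$$

Then $Y\ge\bar v$ and $\Phi(\infty)=\infty$. Extend consumption to all times by holding it constant over each period.

[1] Fix a date $t<\Delta$. For $b>0$ we have

$$E^t\int_t^\Delta1\{X_s<b\}ds\le2bX_t,\qquad E^t\int_t^\Delta X_sc_s\,ds\le WX_t .\tag{13}$$

The first inequality follows from Itô's formula for the function equal to $2bz-z^2$ on $[0,b]$ and to $b^2$ beyond. The second holds because $X_s(w_t-\int_t^sc)+\int_t^sXc$, stopped at $\Delta$, is a non-negative local supermartingale.

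For $Z,\lambda>0$ and $s<\Delta$, splitting the integral which defines $\Psi$ gives

$$\Psi(c_s)\le\int_0^Z\bar v(z)1\{\lambda X_s<\bar v(z)\}dz+\lambda X_sc_s+\bar v(Z)c_s .$$

Integrate over time and apply (13). The result is at most $2X_t\Phi(Z)/\lambda+\lambda WX_t+W\bar v(Z)$. With the $\mathcal A_t$-measurable choices $Z=X_t^{-2}$ and $\lambda=\Phi(Z)^{1/2}$, we obtain

$$E^t\sum_{t\le s<\Delta}h\Psi(c_s)\le(2+2W)\,Y(X_t^{-2})+e_h .\tag{14}$$

The term $e_h=h\Psi(W/h)$ allows for the part of the last period which follows death. It tends to zero because $v(\infty)=0$.

[2] We now bound the shadow price on the event $\{w_t\ge b\}$, for a fixed rational $b>0$. Constants may depend on $b$. Use (5) with $\sigma=H$.

Since $E^ty_s\le y_t$, the dates with $c_s<b/2H$ contribute at most $by_t/2$. At the other dates,

$$y_sc_s\le Kc_sv(c_s)\le Cc_s\bar v(c_s)\le C\Psi(c_s).$$

By (14), $y_t\le C(Y(X_t^{-2})+e_h)$. By (3) and (4), therefore,

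$$c_t\ge a\,I\big(Y(X_t^{-2})+e_h\big).$$

On a path with $\limsup B_h>b$, this holds at every date $t<\Delta$ for infinitely many $h$. Fatou's lemma then gives

$$W\ge a\int_0^\Delta I(Y(X_s^{-2}))\,ds .\tag{15}$$

[3] It remains to show that the integral in (15) is a.s. infinite on $\{\tau<H\}$. By (12) and a change of variable, we need

$$\int_1^\infty I(Y(z))\,z^{-2}dz=\infty .\tag{16}$$

Let $\Lambda=2^{1/\gamma_1}$, so that $v(\Lambda c)\le v(c)/2$. For $c\ge1$ put $z(c)=4\Lambda\Phi(c)/v(c)^2$, which is at least $4\Lambda c$. Since $\Phi$ is concave and $\Phi(0)=0$, for $z\ge z(c)$ we have

$$\Phi(z)\le\Phi(\Lambda c)+zv(c)^2/4\le\Lambda\Phi(c)+zv(c)^2/4\le zv(c)^2 .$$

This says that $I(Y(z))\ge c$. Hence $I(Y(z))$ is at least the Lebesgue measure of $\{c\ge1:z(c)\le z\}$. By Fubini's theorem the integral in (16) is at least

$$\int_1^\infty\frac{dc}{z(c)}=\frac1{4\Lambda}\int_1^\infty\frac{\Phi'(c)}{\Phi(c)}\,dc=\infty .$$

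*Proof of persistence.* By Fubini's theorem, the hypothesis now gives

$$\int_0^1yI(y)\,dy=\tfrac12\int_0^\infty\bar v^2<\infty.$$

[1] For $t<\tau$ and $0<s\le H$ we have the elementary estimate

$$P^t\{\tau>t+2s\}\ge a\min\{1,X_t/\sqrt s\}.$$

Indeed, $X$ reaches $[\sqrt s,\infty)$ before 0 with at least a constant times this probability, and from there it survives for time $2s$ with probability bounded below.

Let $t$ be a date, $s\ge h$ and $t+2s<H$. If $\tau>t+2s$, the saver is alive at the next $\lceil s/h\rceil$ dates, and at one of them he consumes at a rate at most $k_t/s$. By (7), for a constant $a_0>0$,

$$y_t\ge a_0\min\{1,X_t/\sqrt s\}\,v(k_t/s).\tag{17}$$

[2] Fix $\varepsilon>0$. Choose $\delta>0$ with $P\{H-\delta\le\tau<H\}<\varepsilon$. By Theorem 1, $y_0$ is bounded uniformly in $h$, so we may choose $M$ with $P\{\max y_t>M\}<\varepsilon$ for all $h$. Choose $R\ge1$ with $a_0v(R^{-2})>M$. Finally put

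$$f(z)=I\big(a_0K^{-1}\min\{1,z\}\big).$$

This function is non-increasing, and $\int_0^1zf(z)dz<\infty$.

Let $\ell$ satisfy $h\le\ell$, $2R^2\ell\le\delta$ and $R\sqrt\ell<x$. Let $T(\ell)$ be the first time at which $X$ reaches $R\sqrt\ell$. Consider a path with $\tau<H-\delta$ and $\max y_t\le M$.

By (17) with $s=R^2\ell$, we have $k_t>\ell$ at all dates $t\le T(\ell)$. By (17) with $s=\ell$, we have $c_t\le f(X_t/\sqrt\ell)$ at all dates $t<\tau$ with $k_t\le\ell$. Consumption at the latter dates totals at least $\ell-B_h$. Therefore

$$B_h\ge\ell-\sum_{T(\ell)<t<\tau}h\,f(X_t/\sqrt\ell).\tag{18}$$

[3] For fixed $\ell$, the sum in (18) converges in probability on $\{\tau<H\}$ to

$$Q(\ell)=\int_{T(\ell)}^\tau f(X_s/\sqrt\ell)\,ds.$$

For the truncated function $f\wedge N$, this is pathwise convergence of Riemann sums. The remainder is handled as follows. By the reflection principle and Girsanov's formula, the density of $X_t$ on $\{t<\tau\}$ at a point $z\le x/2$ is at most $Cz$, uniformly in $t$. For large $N$, the expected contribution of $(f-N)^+$ to either the sum or the integral, up to time $H$, is thus at most

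$$CH\int_0^{x/2}z\,\big(f(z/\sqrt\ell)-N\big)^+dz.$$

This tends to zero as $N\to\infty$.

[4] Put $\ell_i=4^{-i}$. We claim that a.s. on $\{\tau<H\}$ infinitely many of the events $F_i=\{Q(\ell_i)<\ell_i/2\}$ occur. By Girsanov's theorem on $[0,H]$ we may take $m=0$.

By scaling, $P(F_i)$ is then, for all large $i$, the probability that $\int_0^\tau f(X_s)ds<1/2$ when $X_0=R$. This probability is positive. For by (12) the integral is finite, so its part after the first visit to some small level $z$ is less than $1/4$ with positive probability. Independently, that visit occurs before time $1/(4f(z))$ with positive probability.

The event that infinitely many $F_i$ occur therefore has positive probability. It is a tail event for the independent pieces of path between the times $T(\ell_i)$. Kolmogorov's zero-one law proves the claim.

[5] Choose $i_0$ so that $2R^2\ell_{i_0}\le\delta$ and $R\sqrt{\ell_{i_0}}<x$. By [4] there is an $i_1$ such that, outside an event of probability $\varepsilon$, some $F_i$ with $i_0\le i\le i_1$ occurs whenever $\tau<H$. Applying (18) and [3] to these finitely many levels gives

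$$\limsup_{h\to0}P\{\tau<H,\ B_h<\ell_{i_1}/2\}\le3\varepsilon .\qquad∎$$

For $v(z)=z^{-\gamma}$, the bequest thus vanishes exactly when $\gamma\le1/2$. Comparison with Theorem 2 shows that $\Gamma=1/2$ a.s. on $\{\tau<H\}$. The integral test is finer than the index: if $v(z)$ is of order $z^{-1/2}(\log z)^{-\kappa}$ at infinity, the bequest vanishes exactly when $\kappa\le1/2$.

## VI. SEVERAL DIMENSIONS OF HEALTH

Now let $X$ be a standard $(\mathcal A_t)$-Brownian motion in $\mathbb R^d$, $d\ge2$, started at a point $x_0$ of a bounded domain $D$. Let $\tau$ be its exit time and $\Delta=\tau\wedge H$. Assumption (ii) holds, since the eigenfunction expansion shows that $P\{\tau>t\}$ is smooth for $t>0$.

The distribution $\nu$ of $X_\tau$ is harmonic measure. Write $\nu(\xi,r)$ for the mass which it gives to the ball $B(\xi,r)$. Its upper local dimension at $\xi\in\partial D$ is

$$\alpha(\xi)=\limsup_{r\downarrow0}\frac{\log\nu(\xi,r)}{\log r}.$$

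We assume that $D$ is non-tangentially accessible (NTA) in the sense of Jerison and Kenig (1982). That is, every small ball centred on the boundary contains balls of comparable radius inside and outside $D$, and $D$ satisfies the Harnack chain condition. Examples are Lipschitz domains and plane quasidiscs, such as the von Koch snowflake.

Let $G$ be the Green function with pole $x_0$, let $\delta(x)$ be the distance from $x$ to $\partial D$, and put $g(\xi,r)=r^{2-d}\nu(\xi,r)$. We quote three results from Section 4 of Jerison and Kenig's paper. There are constants $M\ge2$, $C$ and $r_0$ such that, for $\xi\in\partial D$ and $r<r_0$:

(P1) $\nu(\xi,2r)\le C\nu(\xi,r)$.

(P2) For $x\in D\cap B(\xi,r)$ we have $G(x)\le Cg(\xi,r)$. If also $\delta(x)\ge r/M$, then $G(x)\ge g(\xi,r)/C$. Such points $x$ exist.

(P3) If $\varphi$ is positive and harmonic in $D\cap B(\xi,Mr)$ and vanishes continuously on $\partial D\cap B(\xi,Mr)$, then $\varphi/G$ varies by at most a factor $C$ over $D\cap B(\xi,r)$.

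**Theorem 4.** *If $D$ is a bounded NTA domain, then a.s. on $\{\tau<H\}$*

$$\Gamma=\frac{\alpha(X_\tau)-d+2}{2}.\tag{19}$$

*Proof.* Put

$$\chi(\xi)=\alpha(\xi)-d+2=\limsup_{r\downarrow0}\frac{\log g(\xi,r)}{\log r}.$$

This is finite by (P1). It is non-negative by (P2), since $G$ is bounded near the boundary. By the Markov property, a.s. for almost every $t<\Delta$,

$$\rho_p(t)^p=E_{X_t}\big[(\tau\wedge(H-t))^p\big].\tag{20}$$

Write $r_n=2^{-n}$ for $n\ge n_0$, where $2^{-n_0}<r_0$.

[1] We first bound the moments in (20) from above. Let $x\in D\cap B(\xi,r_n)$ and $n_0\le j\le n$. Apply (P3) to the probability of leaving $B(\xi,Mr_j)$ before $\tau$, and then use (P2) at the scales $r_j$ and $r_n$. It follows that this probability, starting from $x$, is at most $Cg(\xi,r_n)/g(\xi,r_j)$.

Put $b_j=r_j^{2p}/g(\xi,r_j)$ and $S_n=\sum_{j=n_0}^nb_j$. Since $D$ is bounded, the Burkholder–Davis–Gundy inequality and summation over scales give

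$$E_x\tau^p\le CE_x\sup_{t\le\tau}|X_t-x|^{2p}\le Cg(\xi,r_n)S_n=Cr_n^{2p}S_n/b_n .\tag{21}$$

The constant does not depend on $\xi$, so we may use this bound with $\xi=X_\tau(\omega)$.

[2] By Lévy's modulus of continuity there is an $a>0$ such that, a.s. for all large $n$, we have $X_{\tau-s}\in B(X_\tau,r_n)$ whenever $s\le s_n=ar_n^2/n$. Integrate $1/\rho_p(\tau-s)$ over the intervals $[s_{n+1},s_n]$ and use (20) and (21). We find that $J_p<\infty$ implies

$$\sum_n n^{-1}(b_n/S_n)^{1/p}<\infty .$$

By Kronecker's lemma the Cesàro means of $(b_n/S_n)^{1/p}$ then tend to zero. So do those of $b_n/S_n$, since this sequence is bounded.

By (P1), $b_n\le Cb_{n-1}$, so $b_n/S_n$ is bounded away from 1 for $n>n_0$. Hence $\log(S_n/S_{n-1})\le Cb_n/S_n$, and

$$\log b_n\le\log S_n=o(n).$$

This says that $\chi(X_\tau)\le2p$. Thus $\Gamma\ge\chi(X_\tau)/2$.

[3] For the converse we need to know that, a.s. as $s\downarrow0$,

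$$\delta(X_{\tau-s})=s^{1/2+o(1)},\qquad|X_{\tau-s}-X_\tau|=s^{1/2+o(1)} .\tag{22}$$

The first quantity is at most the second, and Lévy's modulus bounds the second from above. It remains to bound the first from below.

Each time the distance of $X$ from a given boundary point doubles, up to the scale $r_0$, there is a fixed positive chance of hitting an exterior ball before the next doubling. So the probability of travelling a distance $2^j\delta(x)$ from $x$ before $\tau$ decays geometrically in $j$, uniformly in $x$. As in (21), it follows that $E_x\tau^\kappa\le C\delta(x)^{2\kappa}$ for some $\kappa>0$.

Let $T_n$ be the first time at which $\delta(X_t)\le r_n$. For $\varepsilon\in(0,1)$ we obtain

$$P\{\tau-T_n>r_n^{2-\varepsilon}\}\le Cr_n^{\varepsilon\kappa}.$$

By the Borel–Cantelli lemma, $\tau-t\le(2\delta(X_t))^{2-\varepsilon}$ for all $t$ close enough to $\tau$. This proves (22).

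[4] Write $\delta=\delta(X_{\tau-s})$, and let $\xi'$ be a boundary point nearest to $X_{\tau-s}$. By (22), the ball $B(X_\tau,\delta)$ lies in a ball about $\xi'$ of radius $\delta s^{-o(1)}$. Now (P2), repeated use of (P1), and (22) give

$$G(X_{\tau-s})\ge a\,g(\xi',2\delta)\ge s^{o(1)}g(X_\tau,\delta)\ge s^{\chi(X_\tau)/2+o(1)} .$$

Fix a small closed ball about $x_0$. Outside it, $G(x)$ is at most a constant times the probability of hitting the ball before $\tau$, by the maximum principle. From the ball, the chance of surviving for time $H$ is bounded below. Hence $P_x\{\tau>H\}\ge aG(x)$ near the boundary.

On $\{\tau<H\}$, (20) now yields, for almost all small $s$,

$$\rho_p(\tau-s)^p\ge a(H-\tau)^pG(X_{\tau-s})\ge s^{\chi(X_\tau)/2+o(1)} .$$

Thus $1/\rho_p$ is integrable near $\tau$ whenever $2p>\chi(X_\tau)$. At earlier times it is bounded, since $P_x\{\tau>H\}$ is bounded below on compact subsets of $D$. Hence $\Gamma\le\chi(X_\tau)/2$. ∎

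Known theorems on harmonic measure now become statements about saving.

**Corollary.** *Let $D$ be a bounded NTA domain.*

*(a) If $D$ is Lipschitz, or is a plane quasidisc, then $\Gamma=1/2$ a.s. on $\{\tau<H\}$.*

*(b) In every case $\Gamma<1$ a.s. on $\{\tau<H\}$. The bequest therefore persists on this event whenever $\gamma_1\ge1$, and in particular for logarithmic utility.*

*(c) There are such a domain in $\mathbb R^3$ and a constant risk aversion $\gamma>1/2$ for which the bequest vanishes on a subset of $\{\tau<H\}$ of positive probability.*

*Proof.* (a) In a Lipschitz domain $\nu$ is equivalent to surface measure (Dahlberg, 1977), so $\alpha=d-1$ almost everywhere. In a quasidisc the local dimension of $\nu$ is 1 almost everywhere (Makarov, 1985).

(b) The interior balls make $\partial D$ a uniformly porous set, so its upper box dimension $d'$ is less than $d$. The upper local dimension of a measure on such a set is at most $d'$ almost everywhere. Now apply (19) and Theorem 2.

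(c) Wolff (1995) constructed NTA domains in $\mathbb R^3$ whose harmonic measure has Hausdorff dimension greater than 2. For some $\gamma>1/2$ the set $\{\alpha>1+2\gamma\}$ then has positive harmonic measure. After scaling $D$ down if necessary, $X$ exits through this set before $H$ with positive probability. On that event $\Gamma>\gamma$, and Theorem 2 applies. ∎

## REFERENCES

Abel, A.B., 1985, Precautionary saving and accidental bequests, American Economic Review 75, 777-791.

Aurand, J. and Huang, Y.-J., 2020, Epstein-Zin utility maximization on random horizons, arXiv:1903.08782.

Dahlberg, B.E.J., 1977, Estimates of harmonic measure, Archive for Rational Mechanics and Analysis 65, 275-288.

Foldes, L.P., 1978a, Martingale conditions for optimal saving: discrete time, Journal of Mathematical Economics 5, 83-96.

Foldes, L.P., 1978b, Optimal saving and risk in continuous time, Review of Economic Studies 45, 39-65.

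Huang, H., Milevsky, M.A. and Salisbury, T.S., 2012, Optimal retirement consumption with a stochastic force of mortality, Insurance: Mathematics and Economics 51, 282-291.

Jerison, D.S. and Kenig, C.E., 1982, Boundary behavior of harmonic functions in non-tangentially accessible domains, Advances in Mathematics 46, 80-147.

Lazer, A.C. and McKenna, P.J., 1991, On a singular nonlinear elliptic boundary-value problem, Proceedings of the American Mathematical Society 111, 721-730.

Lenglart, E., 1977, Relation de domination entre deux processus, Annales de l'Institut Henri Poincaré B 13, 171-179.

Makarov, N.G., 1985, On the distortion of boundary sets under conformal mappings, Proceedings of the London Mathematical Society 51, 369-384.

Mijatović, A. and Urusov, M., 2012, Convergence of integral functionals of one-dimensional diffusions, Electronic Communications in Probability 17, no. 61.

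Mostovyi, O., 2015, Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption, Finance and Stochastics 19, 135-159.

Revuz, D. and Yor, M., 1999, Continuous Martingales and Brownian Motion, 3rd ed. (Springer).

Wolff, T.H., 1995, Counterexamples with harmonic gradients in $\mathbb R^3$, in: Essays on Fourier Analysis in Honor of Elias M. Stein (Princeton University Press), 321-384.

Yaari, M.E., 1965, Uncertain lifetime, life insurance, and the theory of the consumer, Review of Economic Studies 32, 137-150.

Zhu, X., Zhou, K.Q. and Wang, Z., 2024, A new paradigm of mortality modeling via individual vitality dynamics, arXiv:2407.15388.
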